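# A Short Proof That Engagement-Driven Producers Target a Single Feature

Claude

*Autonomous unpublished manuscript*

## Abstract

Producers on online platforms compete for the engagement of users whom a recommender system sends their way. Acharya, Vangala, Wang and Ziani (2025) introduced a game modelling this competition. Their main theorem says that, under linear-proportional or softmax serving, every producer targets a single embedded feature at equilibrium. We give a short proof that uses one pair of opposite deviations and one algebraic identity for both rules. It computes no derivatives and does not establish convexity of the utilities. For linear-proportional serving we obtain the full theorem. For softmax serving, the original proof uses a condition that the printed statement omits, and we prove the theorem under a weaker one. Some condition is necessary: for every number of producers, the unconditional softmax statement is false at low temperature.

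## 1 Introduction

A recommender system decides which content reaches which user, and so influences what gets made. A producer who is paid for engagement must choose between blending several features to please many users and concentrating on one.

Acharya et al. (2025, Theorem 3.4) state that producers always concentrate: every Nash equilibrium, pure or mixed, is supported on the standard basis. Their proof differentiates the per-user payoff twice, separately for each serving rule. It then carries strict convexity from scalar scores to content vectors, through the sum over users and the expectation over rivals, and finishes with Jensen's inequality on the vertices. We know of no other proof.

Our aim is to reach the conclusion more directly. We move a producer's content one step toward a feature it already uses, and the same step away from that feature. For each user who notices the change, the better move gains more than the worse move loses. Hence one of the two moves is profitable, unless the producer was already at that feature.

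**Summary of contributions**

- In Section 3, we prove the theorem for pure and mixed equilibria. The linear-proportional case is unconditional. The softmax case covers every situation to which the original convexity argument applies, and its hypothesis concerns only the profiles actually played.
- In Section 4, we show that the softmax statement cannot be proved as printed. With $n$ producers, it has counterexamples at every temperature $\tau\le 1/(4\ln 4n)$. It is true whenever $\tau\ge 1/2$ or $n-1\ge e^{1/\tau}$.

### 1.1 Related work

**Engagement games.** The model and the theorem are due to Acharya et al. (2025). So are the insight that engagement rewards spreading out one's scores, and the preliminary observation that nobody plays the zero vector. We use none of their lemmas. Yao et al. (2023) study welfare when creators compete under top-$K$ recommendation.

**Exposure games.** Hron et al. (2023) study how the softmax temperature shapes equilibria when producers maximize exposure. Jagadeesan et al. (2023) characterize when distinct genres form under hardmax serving with production costs. Madmon et al. (2024) describe proportional serving rules by a single scalar weight function, as we do, and determine which of them induce concave games.

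**Two-point deviations.** Testing a point against two opposite perturbations is a standard way to show that it is extreme. The resulting lottery is the simplest mean-preserving spread in the sense of Rothschild and Stiglitz (1970). Our key inequality is midpoint convexity at a single point, verified by algebra.

## 2 Our model

We work in the engagement game of Acharya et al. (2025).

**Producer model.** Each of $n\ge2$ producers chooses content $s_i$ from $\mathcal S=\{s\in\mathbb R^d_{\ge0}:\|s\|_1\le1\}$. We write $s(f)$ for the $f$-th coordinate of $s$, and $\mathcal B=\{e_1,\dots,e_d\}$ for the standard basis. (Competition requires $n\ge2$. A lone producer facing the users $(\frac23,\frac13)$ and $(\frac13,\frac23)$ is indifferent among all content of norm one.)

**User model.** There are $K$ users, with preference vectors $c_1,\dots,c_K\in\mathcal S$. The *score* of content $s$ with user $k$ is $c_k^\top s\in[0,1]$.

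**Content-serving rule.** At the profile $\vec s=(s_1,\dots,s_n)$, user $k$ sees producer $i$ with probability

$$
p_i(c_k,\vec s)=\frac{w(c_k^\top s_i)}{\sum_{j=1}^n w(c_k^\top s_j)},
$$

where $0/0$ is read as $0$. The theorem concerns two choices of the weight $w$:

1. the *linear-proportional* rule, $w(x)=x$;
2. the *softmax* rule at temperature $\tau>0$, $w(x)=e^{x/\tau}$.

**Producer utilities.** Producer $i$ earns

$$
u_i(s_i,s_{-i})=\sum_{k=1}^K p_i(c_k,\vec s)\,c_k^\top s_i .
$$

## 3 Equilibrium Structure

We keep the two assumptions of the original theorem.

**Assumption 3.1.** All coordinates of all preference vectors are positive.

**Assumption 3.2.** If $s,s'\in\mathcal S$ have the same score with every user, then $s=s'$.

A *Nash equilibrium* (NE) is a profile $(D_1,\dots,D_n)$ of independently played distributions on $\mathcal S$, each maximizing its owner's expected utility against the others. Equivalently, for each $i$, $D_i$-almost every $s$ is a best response to $D_{-i}$. A pure NE is one that consists of point masses.

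**Theorem 3.3.** *Under Assumptions 3.1 and 3.2, fix a pure or mixed NE and a producer $i$.*

*(a) Under the linear-proportional rule, $D_i$ is supported on $\mathcal B$.*

*(b) Under the softmax rule, $D_i$ is supported on $\mathcal B$ provided that, almost surely at this equilibrium,*

$$
c_k^\top s_i\,\bigl(2p_i(c_k,\vec s)-1\bigr)\le2\tau\qquad\text{for all }k. \tag{1}
$$

Informally, (1) excludes only a producer who holds a substantial majority of some user's recommendations.

Part (b) contains everything that the original softmax argument proves. That argument rests on Claim 3.6 of Acharya et al. (2025), which assumes that the producer's weight is at most the total weight of its rivals. This means $p_i\le\frac12$, which makes the left side of (1) nonpositive. More generally, the second derivative computed there is a positive multiple of the slack in (1). So (1) holds whenever their per-user payoffs are convex.

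### 3.1 Proof of Theorem 3.3

We first consider one user, for whom the rivals have total weight $S$.

**Claim 3.4.** *Let $S>0$, $0<h\le x$, and $p(y)=w(y)/(w(y)+S)$. For the softmax rule, assume $x(2p(x)-1)\le2\tau$. Then*

$$
(x+h)\,p(x+h)+(x-h)\,p(x-h)>2x\,p(x).
$$

*Proof.* Use the subscripts $-,0,+$ for values at $x-h,\ x,\ x+h$. The claim rearranges to $(x+h)(p_+-p_0)>(x-h)(p_0-p_-)$. It therefore says that $\rho>\frac{x-h}{x+h}$, where

$$
\rho:=\frac{p_+-p_0}{p_0-p_-}=\frac{w_+-w_0}{w_0-w_-}\cdot\frac{w_-+S}{w_++S}.
$$

For the linear-proportional rule, $\rho=\frac{x-h+S}{x+h+S}>\frac{x-h}{x+h}$.

For the softmax rule, $\rho=\frac{w_0+rS}{rw_0+S}$ with $r=e^{h/\tau}>1$. If $p_0\le\frac12$, that is, $w_0\le S$, then $\rho\ge1$ and we are done. This already covers the range of the original proof. In general,

$$
\frac{1-\rho}{1+\rho}=(2p_0-1)\tanh\frac h{2\tau}\le\frac{2\tau}{x}\tanh\frac h{2\tau}<\frac hx,
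$$

which is equivalent to $\rho>\frac{x-h}{x+h}$. ∎

*Proof of Theorem 3.3.* The zero vector earns nothing, whereas $e_1$ always earns a positive amount by Assumption 3.1. So almost surely nobody plays $0$, and $S_k:=\sum_{j\ne i}w(c_k^\top s_j)>0$ for all $k$.

For $D_i$-almost every $s$, the content $s$ is a nonzero best response and, in case (b), satisfies (1) against almost every $s_{-i}$. Fix such an $s$, choose $f$ with $s(f)>0$, and put

$$
v=s(f)\,(e_f-s).
$$

Both $s+v$ and $s-v$ belong to $\mathcal S$. The first lies on the segment from $s$ to $e_f$. The second has $f$-th coordinate $s(f)^2$, its other coordinates are nonnegative, and its coordinates sum to at most $1$. Since $s$ is a best response,

$$
\mathbb E_{s_{-i}}\bigl[u_i(s+v,s_{-i})+u_i(s-v,s_{-i})-2u_i(s,s_{-i})\bigr]\le0 .
$$

Split the bracket into one term per user. The term of user $k$ vanishes if $c_k^\top v=0$. Otherwise it is almost surely positive, by Claim 3.4 with $x=c_k^\top s$, $h=|c_k^\top v|$ and $S=S_k$. (Here $h\le x$ because $s\pm v$ have nonnegative scores.) Hence $c_k^\top v=0$ for every $k$. Thus $s$ and $e_f$ have the same scores, and $s=e_f$ by Assumption 3.2. ∎

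**Remark 3.5.** In place of Assumption 3.2, it suffices that no two features are valued identically by all users. Indeed, the proof gives $c_k^\top s=c_k(f)$ for all $k$ and all $f$ with $s(f)>0$. So there is only one such $f$, and $s(f)c_k(f)=c_k(f)$ forces $s(f)=1$.

## 4 Equilibria under Softmax Serving

Condition (1) refers to the equilibrium itself. We now give conditions on the game that guarantee it, and show that it cannot be dropped. Nothing in this section is needed for Theorem 3.3.

**Corollary 4.1.** *Consider the softmax rule under Assumptions 3.1 and 3.2.*

*(i) If $n-1\ge\frac{1-2\tau}{1+2\tau}\,e^{1/\tau}$, every pure or mixed NE is supported on $\mathcal B$. This includes all games with $\tau\ge\frac12$.*

*(ii) At any temperature, at most $K$ producers play outside $\mathcal B$ in a pure NE. None do if $n\ge3\sum_\ell\|c_\ell\|_\infty/\min_k\|c_k\|_\infty$.*

**Proposition 4.2.** *Let $n\ge2$ and $0<\tau\le1/(4\ln4n)$. There is a softmax game with $d=3$ and $2n+3$ users of norm one, satisfying Assumptions 3.1 and 3.2, that has a pure NE with $s_1\notin\mathcal B$.*

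Both proofs appear in Appendix A.

**Interpretation of the counterexample.** One producer has a niche of two user types to itself, while all the others share a larger audience. The niche producer is already shown to its users almost every time. Moving toward one type therefore wins almost no extra recommendations, while it loses some from the other type. A blend does better than either feature alone.

Together, the two results show that the temperature below which counterexamples exist has order $1/\log n$. At $\tau=0.01$, the lowest value in the experiments of Acharya et al. (2025), there are counterexamples for all $2\le n\le10^{10}$. At such temperatures, a search confined to $\mathcal B$ can miss a producer's best response.

## 5 Conclusion

Single-feature equilibria follow from comparing the recommendation probability gained by a step up in score with the probability lost by an equal step down. One formula for this ratio handles both serving rules, and one explicit direction turns it into a profitable deviation.

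**Limitations.** We do not prove the softmax statement without a hypothesis, because it is false. We do not determine the exact temperature threshold, and the temperature-free guarantee of Corollary 4.1(ii) covers only pure equilibria. Like the original theorem, ours describes equilibria without asserting that a pure one exists.

## A Omitted Proofs

### A.1 Proof of Corollary 4.1

(i) Scores lie in $[0,1]$, so $p_i\le e^{1/\tau}/(e^{1/\tau}+n-1)$ at every profile. The hypothesis says exactly that this bound is at most $\frac12+\tau$, which implies (1).

(ii) By Theorem 3.3, a producer outside $\mathcal B$ has $p_i(c_k,\vec s)>\frac12$ for some $k$. Each user has at most one such producer, which proves the first statement.

Now suppose that $p_i(c_k,\vec s)>\frac12$ for some $i$ and $k$, and let $M=\|c_k\|_\infty$. The total weight of all producers for user $k$ is then less than $2e^{M/\tau}$. Any producer who switches to this user's favorite basis vector has weight $e^{M/\tau}$, so it is shown to the user with probability above $\frac13$. Every producer therefore earns more than $M/3$ at equilibrium. Total utility is at most $\sum_\ell\|c_\ell\|_\infty$, so $n<3\sum_\ell\|c_\ell\|_\infty/M$. This contradicts the assumed bound on $n$. ∎

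### A.2 Proof of Proposition 4.2

Put $T=e^{1/(6\tau)}$. The hypothesis gives $T^3\ge16n^2$, and hence $T\ge4$. Let $G_0$ be the game with

- two users $(\frac23,\frac13,0)$,
- two users $(\frac13,\frac23,0)$,
- $2n-1$ users $e_3$.

We call the first four the *niche users*. Their preference vectors sum to $(2,2,0)$.

Let $G_\varepsilon$ be obtained by replacing each user $c$ with $(1-\varepsilon)c+\varepsilon(\frac13,\frac13,\frac13)$. For small $\varepsilon>0$, these vectors are positive, have norm one and span $\mathbb R^3$, so both assumptions hold. We find an equilibrium of $G_\varepsilon$ in which producers $2,\dots,n$ play $e_3$.

**Producer 1 avoids the basis.** Let $U(s)$ be the utility of producer 1 in $G_0$ when all the others play $e_3$. For $m=(\frac12,\frac12,0)$,

$$
U(m)=2-\frac{2(n-1)}{T^3+n-1}>2-\frac1{8n}.
$$

At $e_1$ or $e_2$, two users have score $\frac23$, two have score $\frac13$, and the rest have score $0$. Therefore

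$$
U(e_1)=U(e_2)\le\frac43+\frac23\cdot\frac{T^2}{T^2+n-1}=2-\frac{2(n-1)}{3(T^2+n-1)}<U(m).
$$

The last inequality holds because $T^3-3T^2\ge T^3/4>2(n-1)$.

For any $s$, the users $e_3$ see producer 1 with probability at most $1/n$. Hence

$$
U(s)\le2\bigl(s(1)+s(2)\bigr)+\frac{2n-1}{n}\,s(3)\le2-\frac{s(3)}n .
$$

So $m$ beats every point of $A=\{e_1,e_2\}\cup\{s\in\mathcal S:s(3)\ge\frac12\}$ by a fixed positive margin. Utilities converge uniformly as $\varepsilon\to0$, so this remains true in $G_\varepsilon$ for small $\varepsilon$.

Let $s^*$ be a best response of producer 1 in $G_\varepsilon$, which exists by compactness. Then $s^*\notin A$. In particular, $s^*\notin\mathcal B$ and $s^*(3)<\frac12$.

**The other producers stay at $e_3$.** Fix any $s_1\in\mathcal S$ with $s_1(3)\le\frac12$. Let $V_\varepsilon(s)$ be the utility in $G_\varepsilon$ of a producer $j\ne1$ who plays $s$, when producer 1 plays $s_1$ and the rest play $e_3$. Then

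$$
V_0(e_3)=\frac{2n-1}{n-1+e^{-(1-s_1(3))/\tau}}\ge\frac{2n-1}{n-1+T^{-3}}\ge\frac{2n-1}{n-\frac34}\ge2+\frac1{2n}.
$$

Content $s$ earns at most $2(1-s(3))$ from the niche users. It earns at most $s(3)V_0(e_3)$ from the remaining users, since its serving probability with them is no larger than that of $e_3$. Therefore

$$
V_0(e_3)-V_0(s)\ge\bigl(V_0(e_3)-2\bigr)\bigl(1-s(3)\bigr)\ge\frac{1-s(3)}{2n}\ge\frac{\|e_3-s\|_1}{4n}.
$$

Softmax utilities are smooth in $(\varepsilon,s_1,s)$. By compactness, $\nabla_s(V_\varepsilon-V_0)\to0$ uniformly in $(s_1,s)$ as $\varepsilon\to0$. For all small $\varepsilon$, independently of $s_1$, the function $V_\varepsilon-V_0$ is thus $\frac1{4n}$-Lipschitz on $\mathcal S$ in the $\ell_1$ norm. It follows that $V_\varepsilon(e_3)\ge V_\varepsilon(s)$ for every $s\in\mathcal S$.

Taking $s_1=s^*$ shows that $(s^*,e_3,\dots,e_3)$ is a pure NE of $G_\varepsilon$ with $s^*\notin\mathcal B$. ∎
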